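# LIMITS OF WARM-START STRATEGIES FOR LINEAR PROGRAMMING: A CONDITIONAL POLYNOMIAL LOWER BOUND ON ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a small perturbation of size $\delta$, a linear program with $n$ variables can be re-solved to accuracy $\epsilon$ in $O(n^{1/2}\log(\delta/\epsilon))$ interior-point iterations, apart from a term that reflects conditioning. We show that no warm start can remove the power of $n$, under the hypothesis that some iterated function on $r$ bits cannot be parallelized by circuits of size $2^{\alpha r}$ for a fixed $\alpha>0$. For every $\kappa$ there are then constants $\tau,C>0$ such that any method whose work and stored data are bounded by $n^\kappa$ needs parallel time $n^\tau\log(\delta/\epsilon)/\mathrm{polylog}\,n$ in the worst case, for $C\log n\le\log(\delta/\epsilon)\le n^\tau$. The same bound applies to the number of successive linear solves. The instances are polynomially conditioned, and only one cost coefficient changes. The proof rests on an unconditional embedding of long computations in reoptimization problems of modest accuracy.

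**Key words.** warm start, reoptimization, interior-point methods, lower bounds, parallel complexity

**AMS subject classifications.** 90C51, 90C05, 68Q17

## 1. Introduction.

This paper asks how much a warm start can save in the worst case. A linear program (LP) with $n$ variables has been solved, its data change by a small amount $\delta$, and the new program is to be solved to accuracy $\epsilon$. Yıldırım and Wright [20] return to an earlier iterate of the first run, correct it by one linear solve, and resume path following. They need

$$O\big(n^{\tau}\log(\mathcal C(d)^2\delta/\epsilon)\big)\tag{1.1}$$

iterations for a change in the costs, where $\mathcal C(d)$ is a condition number and $\tau=1/2$ for short steps. Compared with a cold start, only the logarithm has shrunk. One could hope for far more, since a solver may store factorizations, preconditioners, and solutions of many nearby instances, and it need not follow a central path.

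We show that the form of (1.1) cannot be improved, provided that some computations are inherently sequential. The hypothesis is that iterating a suitable function on $r$ bits cannot be substantially accelerated by circuits of size $2^{\alpha r}$. It is an exponential-security version of an assumption made about iterated hashing in cryptography [4]. Under it, every method with polynomial work and storage needs

$$n^{\tau}\log(\delta/\epsilon)\big/\mathrm{polylog}\,n$$

successive linear solves, for $\log(\delta/\epsilon)$ between a multiple of $\log n$ and $n^\tau$. The exponent $\tau>0$ depends on $\alpha$ and on the degree of the polynomial. For example, $\tau=1/10$ when $\alpha=1/2$ and work and storage are at most $n^{3.4}$. The hard instances have $\mathcal C(d)\le 8n^{5/2}$, and a single cost coefficient changes by an arbitrarily small amount. A cold start is a special case, so the hypothesis also rules out polynomial-work LP methods with $n^{o(1)}\log(1/\epsilon)$ such iterations.

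Known iteration lower bounds, such as [1, 6, 19], concern particular classes of interior-point methods. The classical P-completeness proof [7] applies to all methods, but errors can double at each level of the circuit that it simulates. It therefore says nothing about the number of iterations *per bit* of accuracy. Mulmuley's unconditional bound [15], for a model without bit operations, also uses polynomially many bits. The algorithm of Feder, Megiddo, and Plotkin [8] can be read as a reduction to LP from one specific problem, stable matching.

The closest earlier result is that of Kalai, Raz, and Regev [12]. They prove that approximate optimization over a fixed polytope is P-hard under reductions of quasi-polynomial size. This is evidence against space bounds of the form $2^{(\log n)^{o(1)}}$. A reduction of that size cannot give a lower bound that is a power of $n$.

Our tools come from interactive proofs. We encode a memory by a low-degree polynomial and check it along lines, as in [2, 10]. Fortnow and Lund [9] used polynomial encodings to build verifiers of small space, and Condon [5] related such verifiers to linear programs. What we add is a parameter regime in which the LP has polynomial size. We pack $\Theta(\log n)$ bits into each field element and keep the degree and the number of indeterminates equal to a constant $k$. The exponent in the size of the LP is then linear in $k$, while the exponent in the number of memory states is exponential in $k$. We also control the conditioning and load the whole input through one coefficient. The loading device is in the spirit of Murty's parametric examples [16].

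Section 2 fixes the model. Section 3 states the embedding theorem and derives the lower bound from it. Sections 4 and 5 prove the embedding theorem. Section 6 gives numerical exponents and treats weaker hypotheses, and section 7 lists what remains open.

## 2. Preliminaries: Conditioning, iterations, sequential programs.

An instance $d=(A,b,c)$ is the problem

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

whose dual constraints are $A^Ty+s=c$, $s\ge0$. We write $e$ for a vector of ones, and logarithms are to base 2. Unmarked norms are Euclidean or spectral.

As in [18, 20], put $\|d\|=\max(\|A\|,\|b\|,\|c\|)$. Let $\rho(d)$ be the distance from $d$ to the boundary of the set of instances that are strictly primal and dual feasible. The condition number is $\mathcal C(d)=\|d\|/\rho(d)$.

An *$\epsilon$-solution* is a vector $x$ with

$$x\ge0,\qquad\|Ax-b\|_1\le\epsilon,\qquad c^Tx\le\mathrm{opt}+\epsilon.\tag{2.1}$$

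Any feasible primal-dual point with $x^Ts\le\epsilon$ provides one. The definition also accommodates infeasible methods.

We model methods by Boolean circuits of fan-in two. *Size* is the number of gates, outputs included, and *depth* is the length of a longest path. Fix an instance $d$ and perturbations $\Delta d(u)$ indexed by $u\in\{0,1\}^r$. In our construction, $u$ simply lists the binary digits of $-\Delta c/\delta$ that can be nonzero. A *reoptimization circuit of accuracy $\epsilon$* receives $u$ and possibly random bits. For each $u$, with probability at least $2/3$, it outputs an $\epsilon$-solution of $d+\Delta d(u)$ in binary fixed-point notation.

The circuit may depend on $d$ in any way. Preprocessing time is thus unlimited, and stored information is charged only through the size.

Linear systems with entries of polynomial length can be solved in polynomial size and polylogarithmic depth [3]. So can the other usual tasks of an interior-point iteration, such as matrix products, ratio tests, sorting, and computing leverage scores. By an *iteration* we mean any computation of polynomial size and polylogarithmic depth. A lower bound on depth is then a lower bound on iterations, up to a polylogarithmic factor. A long sequential inner loop, such as the one inside each outer step of [11], is not a single iteration in this sense.

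A *program on $r$ registers* is a list of instructions $R_i\leftarrow R_j\circ R_l$. Each register holds one bit, and $\circ$ may be any binary Boolean operation. The program computes the map $F:\{0,1\}^r\to\{0,1\}^r$ from the initial to the final register contents. We write $F^T$ for the $T$-fold iterate of $F$.

**Hypothesis S($\alpha$).** *There are a constant $\nu\ge1$ and maps $F_r$, computed by programs on $r$ registers with at most $r^\nu$ instructions, with the following property. For all large $r$ and all $1\le T\le2^{\alpha r/2}$, every circuit of size at most $2^{\alpha r}$ that computes $F_r^T$ has depth at least $T/r^\nu$.*

Any fixed $\alpha\in(0,1)$ will do, and only worst-case hardness is assumed. The hypothesis is unproved. Establishing it would require circuit lower bounds far beyond those known.

## 3. Warm starts and lower bounds on complexity.

We first state the embedding theorem, which needs no hypothesis, and show how it limits the complexity of reoptimization.

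**Theorem 3.1.** *Let $k\ge1$ and $q=2^w\ge2k+4$ be integers. Let $F$ be computed by a program with $J$ instructions on $r\le w\binom{2k}{k}$ registers, and put $D=3J+2r$. Let $g\in\{1,\dots,r\}$ and $\delta\in(0,1/4]$. Then there is an instance $d$ with*

$$n\le15\,(Dq^{2k}+rg)\tag{3.1}$$

*variables, and there are perturbations $\Delta d(u)=(0,0,\Delta c(u))$, $u\in\{0,1\}^r$, with the following properties.*

(a) *The bits of $u$ are split into $\lceil r/g\rceil$ groups of at most $g$ bits. A group $(u_1,u_2,\dots)$ changes one fixed cost coefficient by $-\delta\sum_j4^{-j}u_j$. Nothing else changes.*

(b) *$\mathcal C(d+\Delta d(u))\le8n^{5/2}$ for every $u$. This includes $d$ itself, for which $u=0$.*

(c) *There are index sets $I_1,\dots,I_r$, independent of $u$, with this property. If*

$$\frac\delta\epsilon\ \ge\ 50\,n\,64^{g}\exp\Big(\frac{2(k+1)D}{q}\Big)\tag{3.2}$$

*and $x$ is any $\epsilon$-solution of $d+\Delta d(u)$, then the $i$th bit of $F(u)$ is $1$ exactly when $x_j\ge1/2$ for some $j\in I_i$.*

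The essential feature of (3.2) is the ratio $D/q$: each bit of accuracy pays for $\Theta(q/k)$ steps of the computation.

**Proposition 3.2.** *In the setting of Theorem 3.1, suppose that (3.2) holds. If there is a reoptimization circuit of accuracy $\epsilon$, depth $h$, and size at most $\Sigma$, where $\Sigma\ge r$, then $F$ has a deterministic circuit of size $O(r^2\Sigma)$ and depth $h+O(\log\Sigma)$.*

*Proof.* A nonnegative binary number is at least $1/2$ exactly when one of its digits of weight at least $1/2$ is nonzero. By (c), each bit of $F(u)$ is therefore an OR of output wires. This gives a randomized circuit for $F$ of size $O(r\Sigma)$. The bitwise majority of $O(r)$ independent copies errs with probability less than $2^{-r}$ on each input. Some fixed choice of the random bits is then correct for all $2^r$ inputs. ∎

Our main result follows.

**Theorem 3.3.** *Assume S($\alpha$), and let $\kappa\ge1$. Choose an integer $k\ge1$ with*

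$$\alpha\binom{2k}{k}>\kappa\,(2k+2),\tag{3.3}$$

*and put $\tau=1/(2k+2)$ and $C=12\binom{2k}{k}+4$. Let $n$ be sufficiently large, let $\delta\in(0,1/4]$, and let $L=\log(\delta/\epsilon)$ satisfy*

$$C\log n\le L\le n^\tau.$$

*Then there are an instance with at most $n$ variables and a family of perturbations, each changing one and the same cost coefficient by at most $\delta$, such that:*

(i) *the original and all perturbed instances have condition number at most $8n^{5/2}$;*

(ii) *every reoptimization circuit of accuracy $\epsilon$ and size at most $n^\kappa$ has depth at least*

$$\frac{n^\tau\log(\delta/\epsilon)}{(\log n)^{2\nu+1}}.$$

*Proof.* Put $M=\binom{2k}{k}$. Let $q=2^w$ satisfy $n^\tau/4<q\le n^\tau/2$, and set

$$r=Mw,\qquad T=\Big\lfloor\frac{qL}{40(k+1)r^\nu}\Big\rfloor .$$

Since $r\le M\log n$, we have $T\ge1$ and $q\ge2k+4$ for large $n$. Apply Theorem 3.1 to $F=F_r^T$ with $g=r$, so that only one coefficient is perturbed. Then

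$$D\le3Tr^\nu+2r\le5Tr^\nu\le\frac{qL}{8(k+1)}.$$

By (3.1), the number of variables is at most $Lq^{2k+1}+15r^2\le n/8+15r^2\le n$. Part (i) follows from Theorem 3.1(b).

Next we check (3.2). The exponential factor is at most $\exp(L/4)\le2^{L/2}$. For $n\ge50$ we also have $50n\,64^r\le n^{6M+2}\le2^{L/2}$. Hence (3.2) holds.

By Proposition 3.2, a reoptimization circuit of size at most $n^\kappa$ and depth $h$ gives a circuit for $F_r^T$ of size $O(n^\kappa\log^2n)$ and depth $h+O(\log n)$. Now

$$2^{\alpha r}=q^{\alpha M}\ge(n^\tau/4)^{\alpha M},$$

and $\tau\alpha M>\kappa$ by (3.3). For large $n$, the new circuit therefore has size at most $2^{\alpha r}$. Moreover, $T\le qL\le n^{1/2}\le2^{\alpha r/2}$. The hypothesis gives

$$h+O(\log n)\ge T/r^\nu=\Omega\big(n^\tau L/(\log n)^{2\nu}\big),$$

which proves (ii). ∎

Since $\binom{2k}{k}\ge2^k$, condition (3.3) can be met with $1/\tau=O(\log(2\kappa/\alpha))$. We note three consequences, all under S($\alpha$).

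*Both factors in (1.1) are needed at once.* For $\delta\le n^{-4}$ and large $n$, the analysis in [20, section 4.1] applies to our instances and gives $O(n^{1/2}L)$ iterations. In the stated range of $L$, no method with polynomial work and storage can reduce this to $n^{o(1)}L$.

*The retreat to an earlier iterate is needed.* The correction in [20] gives a feasible point with duality measure $x^Ts/n=O(\mathcal C(d)^2\delta)$, which is $O(n^5\delta)$ here. Take $L=C\log n$. Then no correction of size $n^\kappa$ and polylogarithmic depth always gives a feasible point with $x^Ts\le n^{-C}\delta$. The restart level of [20] is thus optimal up to a polynomial factor.

*Cold starts obey the same bound.* Take $\delta=1/4$ and $L=C\log n$. The data constructed below then have $O(\log n)$ bits per entry, and $\epsilon=n^{-O(1)}$. Hence no polynomial-work method solves all polynomially conditioned LPs in $n^{o(1)}(\log(1/\epsilon))^{O(1)}$ iterations.

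## 4. Encoding a computation by linear equations.

We now begin the proof of Theorem 3.1. This section builds equations in nonnegative variables whose approximate solutions must follow the run of the program. The input enters through variables $\beta_1,\dots,\beta_r$, which section 5 will force to be close to $u$.

### 4.1. The equations.

Identify the field $\mathbb F$ of order $q$ with the set of $w$-bit words. Pack the $r$ registers into $M=\binom{2k}{k}$ cells $m_1,\dots,m_M\in\mathbb F$, and add a one-bit accumulator $a$. All of these start at zero.

We run the program in $D$ steps, each of which touches one cell. The first $r$ steps write the bits of $u$ into the registers. An instruction $R_i\leftarrow R_j\circ R_l$ becomes the three steps

$$a\leftarrow R_j,\qquad a\leftarrow a\circ R_l,\qquad R_i\leftarrow a.$$

The last $r$ steps copy the registers, one at a time, into $a$. Thus step $t$ has the form

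$$(a,m_{j(t)})\leftarrow\psi_t(a,m_{j(t)},u_{i(t)}),\tag{4.1}$$

where the indices $j(t),i(t)$ and the map $\psi_t$ do not depend on $u$. If the step uses no input bit, $i(t)$ is arbitrary.

The polynomials over $\mathbb F$ in $k$ indeterminates with total degree at most $k$ form a space of dimension $M$. Since $k<q$, no nonzero member of this space vanishes on all of $\mathbb F^k$. The point evaluations therefore span the dual space. So there are points $p_1,\dots,p_M\in\mathbb F^k$ and polynomials $\phi_1,\dots,\phi_M$ in the space with $\phi_j(p_j)=1$ and $\phi_j(p_l)=0$ for $l\ne j$.

For the run on input $u$, let $a_t$ be the accumulator after step $t$, and let $P_t=\sum_jm_j\phi_j$ be formed from the cells at that time. Then $P_t(p_j)=m_j$, and $(P_0,a_0)=(0,0)$. Write $o_t=p_{j(t)}$, and set $o_0=o_1$. The number of lines of $\mathbb F^k$ through $o_t$ is

$$\Lambda=\frac{q^k-1}{q-1}\le2q^{k-1}.$$

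For $p\ne o_t$, let $\ell_t(p)$ be the line through $o_t$ and $p$.

A *view* at step $t$ is a tuple $(\ell,f,a,v)$. Here $\ell$ is a line through $o_t$, the function $f:\ell\to\mathbb F$ is a polynomial of degree at most $k$ in an affine parameter of $\ell$, and $a,v\in\{0,1\}$. The *update* of the view is the pair $(f^+,a^+)$ defined by

$$(a^+,m^+)=\psi_t(a,f(o_t),v),\qquad f^+=f+\big(m^+-f(o_t)\big)\,\phi_{j(t)}|_\ell .$$

The *true* view on $\ell$ is $(\ell,P_{t-1}|_\ell,a_{t-1},u_{i(t)})$. By (4.1), its update is $(P_t|_\ell,a_t)$. All other views are *false*.

Introduce a variable $z_t(\ell,f,a,v)\ge0$ for every view. For each $t$ and each line $\ell$ through $o_t$, impose the *input equations*

$$\sum_{f,a}z_t(\ell,f,a,1)=\beta_{i(t)},\qquad\sum_{f,a}z_t(\ell,f,a,0)=1-\beta_{i(t)}.\tag{4.2}$$

For each $t$, each point $p\notin\{o_{t-1},o_t\}$, and each $\sigma\in\mathbb F\times\{0,1\}$, impose the *linking equation*

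$$\sum_{(f,a,v):\,(f(p),a)=\sigma}z_t(\ell_t(p),f,a,v)\ =\sum_{(f,a,v):\,(f^+(p),a^+)=\sigma}z_{t-1}(\ell_{t-1}(p),f,a,v).\tag{4.3}$$

For $t=1$, the right-hand side is defined to be $1$ if $\sigma=(0,0)$ and $0$ otherwise.

These equations do not depend on $u$. They are satisfied by setting $\beta=u$ and giving the value $1$ to each true view and $0$ to each false view. There are $4D\Lambda q^{k+1}\le8Dq^{2k}$ view variables, and at most $D(2\Lambda+2q^{k+1})\le3Dq^{2k}$ equations.

### 4.2. Growth of errors.

Let $E_t$ be the sum of the variables of all false views at step $t$. The next result shows that this sum can grow only slowly.

**Proposition 4.1.** *Let $z\ge0$ and $\beta$ be arbitrary, and let the residuals of (4.2) and (4.3) have $\ell_1$ norm at most $V$. Then for $1\le t\le D$,*

$$E_t\le\exp\Big(\frac{2(k+1)D}{q}\Big)\big(V+D\Lambda\|\beta-u\|_1\big).\tag{4.4}$$

*Proof.* Let $V_t'$ and $V_t''$ be the $\ell_1$ norms of the residuals of (4.2) and (4.3) at step $t$, and put $E_0=0$. A false view at step $t$ has $v\ne u_{i(t)}$, or $(f,a)\ne(P_{t-1}|_\ell,a_{t-1})$, or both.

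By (4.2), the views of the first kind have total value at most $\Lambda\|\beta-u\|_1+V_t'$.

Let $W$ be the total value of the views of the second kind. Sum (4.3) over all $p\notin\{o_{t-1},o_t\}$ and all $\sigma\ne(P_{t-1}(p),a_{t-1})$.

On the left, a view of the second kind is counted at every point of its line, except for $o_t$, possibly $o_{t-1}$, and at most $k$ further points. This is because distinct polynomials of degree at most $k$ agree in at most $k$ points. The left side is therefore at least $(q-k-2)W$.

On the right, no true view of step $t-1$ is counted, because its update agrees with $(P_{t-1},a_{t-1})$. A false view is counted at most once for each of the $q-1$ points of its line other than $o_{t-1}$. The right side is therefore at most $(q-1)E_{t-1}$. This also holds for $t=1$, where the right side is zero. Hence

$$(q-k-2)\,W\le(q-1)E_{t-1}+V_t''.$$

Since $q-k-2\ge q/2$, we obtain

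$$E_t\le\Big(1+\frac{2(k+1)}q\Big)E_{t-1}+V_t'+V_t''+\Lambda\|\beta-u\|_1 .$$

Iterating this inequality and using $\sum_t(V_t'+V_t'')\le V$ gives (4.4). ∎

## 5. The original and perturbed instances.

It remains to supply the input through the objective, and to turn the equations into a polynomially conditioned LP.

### 5.1. Perturbation in one cost coefficient.

Consider one group of input bits, and number them $u_1,\dots,u_{g'}$, where $g'\le g$. Put

$$\theta=\sum_j4^{-j}u_j\in[0,1/3).$$

Besides $\beta_i\ge0$, introduce nonnegative variables $\beta_i'$, $\xi$, and $\pi_{ij},\pi_{ij}'$ for $j<i$. They are subject to

$$\beta_i+\beta_i'=1,\qquad\pi_{ij}-\pi_{ij}'=\beta_i+\beta_j-1,\qquad\xi=\sum_i16^{-i}\beta_i.\tag{5.1}$$

The cost of the group is

$$G=\sum_i16^{-i}\Big(\tfrac12\,4^{-i}\beta_i+\sum_{j<i}4^{-j}\pi_{ij}\Big)-\theta\,\xi.\tag{5.2}$$

Only the coefficient of $\xi$ depends on $u$. One solution of (5.1), with all entries in $[0,1]$, is

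$$\beta_i=u_i,\quad\beta_i'=1-u_i,\quad\pi_{ij}=u_iu_j,\quad\pi'_{ij}=(1-u_i)(1-u_j),\quad\xi=\sum_i16^{-i}u_i.\tag{5.3}$$

Let $G^*$ be its cost.

**Proposition 5.1.** *If the variables are nonnegative and the residuals of (5.1) have $\ell_1$ norm $V$, then*

$$G\ \ge\ G^*+\frac{64^{-g}}{10}\sum_i|\beta_i-u_i|-V.\tag{5.4}$$

*Proof.* Let $v_i$, $v_{ij}$, and $v_0$ be the absolute residuals of the three kinds of equation in (5.1). Put

$$\eta_i=|\beta_i-u_i|,\qquad\gamma_i=\tfrac12\,4^{-i}-\sum_{j\ge i}4^{-j}u_j.$$

Then $G^*=\sum_i16^{-i}\gamma_iu_i$ and $|\gamma_i|\le1$. If $u_i=0$, then $\gamma_i\ge4^{-i}/6$. If $u_i=1$, then $\gamma_i\le-4^{-i}/2$. Since $0\le\beta_i\le1+v_i$, in both cases

$$\gamma_i(\beta_i-u_i)\ge|\gamma_i|(\eta_i-2v_i)\ge\tfrac16\,4^{-i}\eta_i-2v_i.\tag{5.5}$$

We also have

$$\pi_{ij}\ge u_j\beta_i-\eta_j-v_{ij}.$$

For $u_j=0$ this follows from $\pi_{ij}\ge0$. For $u_j=1$ it follows from (5.1) and $\pi'_{ij}\ge0$. Substitute this bound and $\xi\le\sum_i16^{-i}\beta_i+v_0$ into (5.2). Using $\sum_{i>j}16^{-i}\le16^{-j}/15$, we get

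$$G\ge\sum_i16^{-i}\gamma_i\beta_i-\frac1{15}\sum_j64^{-j}\eta_j-\sum_{j<i}v_{ij}-v_0 .$$

By (5.5), the right side is at least $G^*+(\frac16-\frac1{15})\sum_i64^{-i}\eta_i-V$. This implies (5.4). ∎

### 5.2. The linear program and its conditioning.

Collect the view variables and the variables of all groups, and let $N$ be their number. Add one more nonnegative variable, together with the equation stating that all $N+1$ variables sum to $N$. Write $z$ for the whole vector of variables, and $Hz=\bar b$ for the system made up of (4.2), (4.3), (5.1), and this last equation.

From now on, $G(z)$ and $G^*$ denote sums over all groups. The instance $d+\Delta d(u)$ is

$$\min\ \delta\,G(z)+e^Tz^++e^Tz^-\quad\text{s.t.}\quad Hz+z^+-z^-=\bar b,\qquad z,z^+,z^-\ge0,\tag{5.6}$$

and $d$ is the case $u=0$. The entries of $H$ and the coefficients of $G$ lie in $[-1,1]$. The entries of $\bar b$ are $0$ or $\pm1$, except for the last, which is $N$. If $H$ has $m$ rows, then (5.6) has $n=N+1+2m$ variables.

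**Proposition 5.2.** *For every $u$, the instance (5.6) has condition number at most $8n^{5/2}$.*

*Proof.* The constraint matrix is $A=[H\ \ I\ \ {-I}]$. The bounds on the entries show that the data have norm at most $n$. Since $AA^T=HH^T+2I$, the smallest singular value of $A$ is at least $\sqrt2$.

Take $z=e$. Let $z^+-e$ and $z^--e$ be the positive and negative parts of $\bar b-He$. This gives a primal feasible point $\hat x$ with entries in $[1,n]$, so $\|\hat x\|\le n^{3/2}$.

Let $\hat y$ equal $-1/2$ in the last row and $0$ elsewhere. Since $\delta\le1/4$, every dual slack at $\hat y$ is at least $1/4$.

Now change the data by any $(\Delta A,\Delta b,\Delta c)$ of norm at most $\omega=1/(8n^{3/2})$. The smallest singular value of $A+\Delta A$ exceeds $1$. The least-squares correction of $\hat x$, as in [20, section 4.3], therefore has norm at most

$$\|\Delta b-\Delta A\,\hat x\|\le\omega(1+n^{3/2})<1,$$

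so the corrected point is strictly feasible. The dual slacks at $\hat y$ change by at most $\omega(1+\|\hat y\|)<1/4$, so they stay positive. Hence the distance to ill-posedness is at least $\omega$, and the condition number is at most $n/\omega$. ∎

### 5.3. Proof of Theorem 3.1.

The groups contribute at most $3rg$ variables and $2rg$ equations. Together with the counts in section 4.1, this gives

$$n\le8Dq^{2k}+3rg+1+2\,(3Dq^{2k}+2rg+1)\le15\,(Dq^{2k}+rg),$$

which is (3.1). Part (a) holds by (5.2) and (5.6), and part (b) is Proposition 5.2.

For part (c), note first that the true views and (5.3) assign values in $[0,1]$ to $N$ variables. They therefore extend to a nonnegative solution of $Hz=\bar b$. Hence the optimal value of (5.6) is at most $\delta G^*$.

Let $(z,z^+,z^-)$ be an $\epsilon$-solution, and put $V=\|Hz-\bar b\|_1$. By (2.1), we have $V\le e^Tz^++e^Tz^-+\epsilon$, and so

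$$\delta G(z)+V\le\delta G^*+2\epsilon .$$

Summing (5.4) over the groups and substituting gives

$$\frac{\delta\,64^{-g}}{10}\|\beta-u\|_1+(1-\delta)V\le2\epsilon .$$

Thus $V\le3\epsilon$ and $\|\beta-u\|_1\le20\cdot64^g\epsilon/\delta$. Since $D\Lambda\le n$, Proposition 4.1 and (3.2) yield

$$V+E_t\le21\,n\,64^g\exp\Big(\frac{2(k+1)D}q\Big)\frac\epsilon\delta<\frac12\qquad(1\le t\le D).$$

Every false view therefore has value less than $1/2$. By (4.2), the views on any one line have total value at least $1-V$. The true view on that line thus has value at least $1-V-E_t>1/2$.

Finally, let $t$ be the step that copies the $i$th output register into the accumulator. Let $I_i$ index the views at step $t$ whose update has $a^+=1$. The true views at this step belong to $I_i$ exactly when the $i$th bit of $F(u)$ is $1$. This proves (c). ∎

## 6. Comparison of the hypotheses.

We first evaluate the exponent in Theorem 3.3, and then show what survives when S($\alpha$) is weakened.

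### 6.1. Numerical exponents.

Table 6.1 shows how slowly $\tau$ falls as the permitted work grows.

**Table 6.1.** *Exponents allowed by (3.3).*

| $k$ | $\binom{2k}{k}$ | $\tau$ | Permitted size $n^\kappa$ |
|---|---|---|---|
| 4 | 70 | 1/10 | $\kappa<7\alpha$ |
| 5 | 252 | 1/12 | $\kappa<21\alpha$ |
| 6 | 924 | 1/14 | $\kappa<66\alpha$ |
| 7 | 3432 | 1/16 | $\kappa<214.5\alpha$ |

A polynomially conditioned linear system can be solved to inverse-polynomial accuracy in size $n^{3+o(1)}$ and polylogarithmic depth [17]. Consider any method whose iterations have this cost and which stores $O(n^3)$ bits. A run of at most $n^{1/10}$ iterations has size below $n^{3.4}$. Under S($1/2$), the first row therefore shows that the method needs $n^{1/10-o(1)}$ iterations, already for some $L=\Theta(\log n)$.

Some limit on storage is unavoidable. Only $2^r=n^{O(1)}$ perturbations occur in Theorem 3.3, so a large enough polynomial table would answer them all. This is why the instance is chosen after $\kappa$.

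### 6.2. Weaker hypotheses.

**Proposition 6.1.** *Fix $\kappa\ge1$ and $\delta\in(0,1/4]$. In each of the following cases, for infinitely many $n$, there are instances with at most $n$ variables and condition number at most $8n^{5/2}$ on which reoptimization circuits of size at most $n^\kappa$ need the stated depth.*

(a) *Suppose that S($\alpha$) holds with $\alpha r$ replaced by $r^\alpha$ in both exponents. Then the depth is $n^{\Omega(1/\log\log n)}$. One cost coefficient changes by at most $\delta$, and $\log(\delta/\epsilon)=(\log n)^{O(1)}$.*

(b) *Suppose that some family of Boolean functions on $s$ bits has circuits of polynomial size, but needs depth $s^{\Omega(1)}$ at any size. Then the depth is $2^{\Omega(\sqrt{\log n})}$. Many cost coefficients may change, each by at most $\delta$, and $\log(\delta/\epsilon)=O(\log n)$.*

*Proof.* (a) Take $r=g=\lceil(\log n)^{2/\alpha}\rceil$ and $k=\lceil\log r\rceil$, so that $\binom{2k}{k}\ge r$. Let $q$ be the largest power of two not exceeding $n^{1/(2k+2)}$. Then $q=n^{\Omega(1/\log\log n)}$.

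Apply Theorem 3.1 to $F_r^T$ with $T=\lfloor q/(5r^\nu)\rfloor$. We have $D\le q$, so the number of variables is at most $15(n/q+r^2)\le n$, and (3.2) holds with $\log(\delta/\epsilon)=O(r)$. Since $2^{r^\alpha}\ge n^{\log n}$, the hypothesis applies to the circuit of Proposition 3.2. It gives depth at least $T/r^\nu-O(\log n)$.

(b) Give each input and each gate of the circuit its own register. This yields a program with $r=s^{O(1)}$ registers and at most $r$ instructions. Take $g=1$, $k=\lceil\log r\rceil$, and a power of two $q\in[5r,10r)$, so that $D\le q$.

The number of variables is at most $n=15(q^{2k+1}+r)=2^{\Theta(\log^2s)}$, and (3.2) holds with $\log(\delta/\epsilon)=O(\log n)$. By Proposition 3.2, the depth is at least $s^{\Omega(1)}-O(\log n)=2^{\Omega(\sqrt{\log n})}$. ∎

Part (b) is close to what can be extracted from [5, 9, 12], and we include it for comparison.

## 7. Conclusions.

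We have shown that a tiny change in one cost coefficient can make a polynomially conditioned LP carry out a long computation, with polynomially many steps for each bit of accuracy. Under Hypothesis S($\alpha$), no warm start with polynomial work and storage can therefore remove the power of $n$ from the estimate of Yıldırım and Wright. The result concerns the worst case. It does not limit analyses that assume the old and new solutions to be close.

Three gaps remain. First, our exponent is well below the value $1/2$ in the upper bounds of [13, 20], and it decreases with the permitted work. Second, we do not prove that LP at inverse-polynomial accuracy is P-complete. The protocol of [10] has a logarithmic-space verifier for all of P, but its messages are polynomials of large degree, and we do not see how to express it as an LP of polynomial size. Third, Theorem 3.3 requires $\log(\delta/\epsilon)\le n^\tau$. Some such limit is to be expected in view of the recent strongly polynomial algorithms (see [14]), but we do not know where it lies.
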